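\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lm}{L^{\mathrm{mar}}}
\newcommand{\EG}{\mathrm{EG}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Convex Surrogates and the Price of Calibration\\ in Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning to rank, scoring functions are trained with convex surrogates and judged by NDCG or average precision (AP). We determine how much this substitution must cost. Suppose that lists have at most $m$ documents and that some linear ranker has loss $\nu$ at margin $1/B$. First, we show that the best guarantee offered by any convex surrogate has order $B\nu\ln^p\min\{m,e^2/(B\nu)\}$, where $p=1$ for AP and $p=2$ for NDCG. For large $B$ and $m$, the optimal approximation ratios are asymptotic to $B\ln m$ and $B\ln^2 m/\ln 2$. An explicit listwise large margin surrogate attains these bounds. Second, we give a perceptron with no tuning parameters that attains the same ratio online. It also has a loss bound that does not involve $m$. Third, we show that calibration, the usual theoretical criterion for choosing a surrogate, is incompatible with such guarantees. Among convex, permutation invariant, NDCG-calibrated surrogates, the optimal ratio is $\Theta(Bm\ln^2m)$. On one distribution, all of these surrogates obtain NDCG $o(1)$ as $m$ grows, while the optimal surrogate obtains $1-o(1)$.
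\end{abstract}

\section{Introduction}
\label{sec:intro}

In learning to rank, each training example is a \emph{query} together with a list of \emph{documents} and their \emph{relevance} grades. The learner fits a scoring function, and the documents of a new query are ranked by sorting their scores. The ranking is evaluated by a measure that emphasizes the top of the list, most often NDCG \cite{jarvelin} or AP \cite{baeza}. Because these measures are hard to optimize, training minimizes a convex \emph{surrogate}, which may be pointwise \cite{cossock}, pairwise \cite{herbrich} or listwise \cite{cao,yue}. Theory has offered two main ways to choose among surrogates.

One way is to ask that the surrogate \emph{upper bound} the loss induced by the measure \cite{chen,yue}. Chaudhuri and Tewari \cite{ct14} designed the SLAM family of listwise surrogates with this aim, and looked for the weights that make the bound tightest. They obtained a perceptron for NDCG and AP, and a generalization bound that is independent of the list length $m$. Later work removed $m$ from the perceptron bound, using an update that is neither listwise nor adapted to the measure \cite{ct15}. Generalization bounds were extended to non-convex surrogates \cite{tc15}, and perceptrons were developed for precision at the top \cite{kar}. In these results the learner is compared with the \emph{surrogate} loss of a competitor. Unless the data are separable, that loss can be large even when the competitor ranks almost perfectly.

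The other way is to ask that the surrogate be \emph{calibrated}, so that minimizing it over all scoring functions gives an optimal ranking. Convex calibrated surrogates exist for NDCG \cite{buffoni,ravikumar}, though not in general for AP \cite{calauzenes}. Calibration by itself promises nothing for a restricted class of scoring functions. In multiclass classification, Long and Servedio \cite{ls13} showed that a calibrated loss can fail on such a class while an uncalibrated one succeeds.

Neither approach answers a basic question. If some linear function ranks well with a margin, how well does the surrogate minimizer rank, and which surrogate is best? For binary classification this was answered by Ben-David, Loker, Srebro and Sridharan \cite{bendavid}; see also \cite{ls11}. If the error at margin $1/B$ is $\nu$, the hinge loss guarantees error $(B+1)\nu$, and no convex loss improves on this by more than a factor of two. The hinge loss is also calibrated, so in classification the two criteria can be met together. We adopt the framework of \cite{bendavid} and find that ranking behaves differently.

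This paper makes three contributions. First, we find the optimal guarantee for AP and NDCG over \emph{all} convex surrogates. We obtain its order as a function of $m$, $B$ and $\nu$, and we obtain the approximation ratio with its exact leading constant. The optimal ratio is polylogarithmic in $m$, whereas that of SLAM is at least nearly linear. Second, we give a listwise perceptron whose cumulative loss is bounded in terms of the competitor's NDCG or AP margin loss, with the same ratio. Third, we prove that requiring NDCG calibration multiplies the optimal ratio by $\Theta(m)$ and rules out any nontrivial guarantee independent of $m$. For the matching upper bound we construct a surrogate that is both calibrated and large margin.

All proofs are in the appendix.

\section{Problem Definition}
\label{sec:def}

A query is a matrix $X$ with at most $m$ rows $X_i\in\reals^d$, one per document, where $m\ge2$. Its relevance vector $R\ne0$ has entries in $\{0,\dots,K\}$. A weight vector $w$ gives scores $s=Xw$, and a ranking $\pi$ lists the documents by decreasing score. If $\pi^{-1}(i)$ is the position of document $i$, then
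\[
\mathrm{NDCG}(\pi,R)=\sum_i g_i(R)\,D(\pi^{-1}(i)),\qquad g_i(R)=\frac{2^{R_i}-1}{Z(R)},\qquad D(i)=\frac1{\log_2(1+i)},
\]
where $Z(R)$ makes the maximum over $\pi$ equal to $1$. AP is defined for binary $R$. It is the average, over relevant documents, of the precision at their positions. We write $L(\pi,R)$ for one minus the measure. We write $L(s,R)$ for its expectation when ties in $s$ are broken uniformly at random. Our upper bounds hold for any way of breaking ties. Throughout, $p=1$ for AP and $p=2$ for NDCG, and asymptotic notation hides only absolute constants.

Let $R$ be binary with $r$ relevant documents. Let $n_1\le\dots\le n_r$ count the irrelevant documents ranked above the first, \dots, last relevant document. Then
\begin{equation}
\label{eq:psi}
L(\pi,R)=\sum_{i=1}^r\psi_i(n_i),\qquad
\psi_i(n)=\begin{cases}\dfrac{n}{r(i+n)}&\text{for AP},\\[3mm]
\dfrac{D(i)-D(i+n)}{Z_r}&\text{for NDCG},\end{cases}
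\end{equation}
where $Z_r=\sum_{i\le r}D(i)$. We also put $\Delta_i=D(i)-D(i+1)$. The \emph{margin loss} $\Lm(s,R)$ is given by the same formula, except that an irrelevant document $j$ counts as being above a relevant document $i$ whenever $s_i-s_j<1$.

Graded relevance reduces to the binary case. Let $R^k$ be the indicator vector of $\{i:R_i\ge k\}$, and put $\theta_k=2^{k-1}Z(R^k)/Z(R)$, omitting those $k$ with $R^k=0$. Sorting by $R$ is ideal for every $R^k$. Hence $\sum_k\theta_k=1$ and
\begin{equation}
\label{eq:layers}
L(\pi,R)=\sum_{k\ge1}\theta_k\,L(\pi,R^k).
\end{equation}
\emph{We extend $\Lm$, and each loss constructed below, to graded $R$ by this same average.} Thus $\Lm\ge L$, with equality if all score gaps are at least $1$. The margin loss vanishes exactly when $s_i-s_j\ge1$ for all pairs with $R_i>R_j$, which is the margin condition of \cite{ct14}.

Let $P$ be a distribution on pairs $(X,R)$ with bounded features, in any dimension $d$. Let $\rho$ bound the Euclidean distance between any two documents of the same query. We call $P$ \emph{$(B,\nu)$-rankable} if some $u$ satisfies
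\[
\rho\|u\|\le B\qquad\text{and}\qquad\E\,\Lm(Xu,R)\le\nu .
\]
A \emph{convex surrogate} is a finite, non-negative function $\phi(s,R)$ that is convex in $s$. Given unlimited data, regularized surrogate minimization returns
\[
w_\lambda=\argmin_w\Big\{\frac\lambda2\|w\|^2+\E\,\phi(Xw,R)\Big\}.
\]
Write $L_P(w)=\E\,L(Xw,R)$. In analogy with \cite{bendavid}, for fixed $m$ and $B$ we define the \emph{error guarantee} and the \emph{approximation ratio} of $\phi$ by
\[
\EG(\phi,\nu)=\sup_{P\ (B,\nu)\text{-rankable}}\ \limsup_{\lambda\downarrow0}L_P(w_\lambda),
\qquad
\AR(\phi)=\sup_{\nu>0}\frac{\EG(\phi,\nu)}{\nu}.
\]

\section{A Listwise Large Margin Surrogate}
\label{sec:surrogate}

In Eq.~\eqref{eq:psi}, a relevant document is charged more if it stands \emph{higher} among the relevant documents. A convex function cannot imitate this. We therefore charge every relevant document as though it were the last one. For binary $R$, define
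\[
U(\pi,R)=\sum_{i=1}^r\psi_r(n_i),\qquad c_k=\psi_r(k)-\psi_r(k-1).
\]
Explicitly, $c_k=1/((r+k-1)(r+k))$ for AP and $c_k=\Delta_{r+k-1}/Z_r$ for NDCG. Let $s^-_1\ge s^-_2\ge\cdots$ be the scores of the irrelevant documents. Our surrogate is
\begin{equation}
\label{eq:phistar}
\phi^\star(s,R)=\sum_{i:R_i=1}\ \sum_k c_k\,\big(1+s^-_k-s_i\big)_+ .
\end{equation}
This has the ordered weighted form introduced by Usunier, Buffoni and Gallinari \cite{usunier}. What matters here is the choice of weights. They depend on the label, and they stay within a constant factor of each other over the top $r$ irrelevant documents. By contrast, SLAM compares a relevant document only with the highest scoring irrelevant one.

\subsection{Properties of the Surrogate}

Put $a_i=\psi_i(1)/\psi_r(1)$ for $1\le i\le r$.

\begin{lem}
\label{lem:psi}
For both measures:
(a) $c_k$ is positive and non-increasing in $k$;
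(b) $\psi_r(n)\le\psi_i(n)\le a_i\psi_r(n)$ for all integers $n\ge0$;
(c) $a_i$ is non-increasing in $i$, and $a_i\le(r/i)^2$.
\end{lem}

\begin{lem}
\label{lem:sandwich}
The function $\phi^\star(\cdot,R)$ is convex and $2$-Lipschitz in the $\ell_\infty$ norm. If $\pi$ sorts $s$, then $U(\pi,R)\le\phi^\star(s,R)$. If $\max_is_i-\min_is_i\le B$, then $\phi^\star(s,R)\le(B+1)\Lm(s,R)$.
\end{lem}

The Lipschitz property is the sufficient condition of \cite{ct14} for a generalization bound independent of $m$. It remains to compare $U$ with the true loss. Define
\[
\kappa_r=\frac1r\sum_{i=1}^ra_i,\qquad\Lambda_m=\max_{1\le r<m}\kappa_r .
\]
For AP, $\kappa_r=\frac{r+1}{r}\sum_{i=2}^{r+1}\frac1i$. For NDCG, $\kappa_r=(1-D(r+1))/(r\Delta_r)$. In both cases $\kappa_r=\Theta(\ln^p(1+r))$, and as $m\to\infty$,
\[
\Lambda_m\sim\ln m\quad\text{for AP},\qquad\qquad\Lambda_m\sim\frac{\ln^2m}{\ln2}\quad\text{for NDCG}.
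\]
Let $\omega(x)=x\ln^p(e^2/x)$ on $(0,1]$, with $\omega(0)=0$ and $\omega(x)=\omega(1)$ for $x>1$.

\begin{lem}
\label{lem:compare}
There is an absolute constant $C_0$ such that, for all $\pi$ and $R$,
\[
U(\pi,R)\le L(\pi,R)\le\Gamma_m\big(U(\pi,R)\big),\qquad\text{where }\ \Gamma_m(x)=\min\{\Lambda_mx,\ C_0\,\omega(x)\}.
\]
The function $\Gamma_m$ is continuous, concave and non-decreasing.
\end{lem}

\section{Optimal Guarantees for Convex Surrogates}
\label{sec:optimal}

The last two lemmas give a guarantee for $\phi^\star$.

\begin{thm}
\label{thm:upper}
For all $m$, $B$ and $\nu$, we have $\EG(\phi^\star,\nu)\le\Gamma_m((B+1)\nu)$.
\end{thm}

In particular, the loss is $O(\omega((B+1)\nu))$ however long the lists are. Our main theorem says that no convex surrogate does better.

\begin{thm}
\label{thm:main}
Let $B\ge4$ and $m\ge2$, and let the infima range over all convex surrogates. For both AP and NDCG:
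\begin{enumerate}
\item[(i)] $\displaystyle(B-3)\Lambda_m\le\inf_\phi\AR(\phi)\le\AR(\phi^\star)\le(B+1)\Lambda_m$.
\item[(ii)] For $0<\nu\le1/B$, both $\inf_\phi\EG(\phi,\nu)$ and $\EG(\phi^\star,\nu)$ are
\[
\Theta\Big(B\nu\,\ln^p\min\Big\{m,\frac{e^2}{B\nu}\Big\}\Big).
\]
\end{enumerate}
Each lower bound is witnessed by one distribution, with binary relevance and $d=2$, that works for every $\phi$ and every $\lambda>0$.
\end{thm}

Three remarks are justified after the proof. First, the barrier is not caused by sorting. Suppose that documents receive vectors of scores $XW$, the surrogate is convex in $XW$, and an arbitrary randomized rule turns $XW$ into a ranking. For $B\ge12$, the ratio is still at least $(B/4-2)\Lambda_m$. Second, the logarithmic discount is what keeps the ratio small. For $D(i)=i^{-\beta}$ with $0<\beta\le1$, part (i) holds with $\Lambda_m\sim m^\beta/\beta$. Third, if NDCG is cut off at a position $k<m/2$, every convex surrogate has infinite ratio.

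\section{A Perceptron with the Optimal Ratio}
\label{sec:perceptron}

The quantity $U$ is a sum of weights of misordered pairs, and this suggests an update. For binary $R$, set $q_{ij}=c_k$ if $i$ is relevant, $j$ is the $k$th irrelevant document in $\pi$, and $j$ is ranked above $i$. Set $q_{ij}=0$ for all other pairs. For graded $R$, average these weights as in Eq.~\eqref{eq:layers}. Then $\sum_{i,j}q_{ij}=U(\pi,R)$. Algorithm~\ref{alg:perc} takes its direction from these weights and its step size from the true loss. A round takes time $O(m(d+K+\log m))$ using prefix sums.

\begin{algorithm}[ht]
\caption{Loss-scaled perceptron for NDCG or AP}
\label{alg:perc}
\begin{tabbing}
\quad\=\quad\=\kill
Start from $w_1=0$.\\
\textbf{For} $t=1,\dots,T$\\
\>Observe $X_t$ and output a ranking $\pi_t$ that sorts $X_tw_t$.\\
\>Observe $R_t$. Compute $L_t=L(\pi_t,R_t)$, $U_t=U(\pi_t,R_t)$ and the weights $q_{ij}$.\\
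\>\textbf{If} $L_t>0$, set $z_t=U_t^{-1}\sum_{i,j}q_{ij}(X_{t,i}-X_{t,j})$ and $w_{t+1}=w_t+L_tz_t$.\\
\>\textbf{Otherwise} set $w_{t+1}=w_t$.
\end{tabbing}
\end{algorithm}

\subsection{Bound on Cumulative Loss}

\begin{thm}
\label{thm:perc}
Consider any sequence of queries in which documents of the same query are within distance $\rho$. For any $u$ with $\rho\|u\|\le B$, Algorithm~\ref{alg:perc} satisfies
\[
\sum_{t=1}^TL_t\le Q+B\sqrt Q+B^2,\qquad\text{where }\ Q=(B+1)\sum_{t=1}^T\Gamma_m\big(\Lm(X_tu,R_t)\big).
\]
\end{thm}

If $\nu$ is the average margin loss of $u$, concavity gives $Q\le(B+1)T\,\Gamma_m(\nu)$. The leading term is therefore at most $(B+1)\Lambda_m\nu T$, which matches the ratio of the best convex surrogate. It is also at most $C_0(B+1)T\omega(\nu)$, which does not involve $m$. On separable data the bound is $B^2$, the order shown in \cite{ct15} to be optimal for deterministic algorithms. Thus a single algorithm is listwise, adapted to the measure, free of a learning rate and optimal on separable data. In \cite{ct15} these properties were divided between two algorithms.

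The online bound gives a finite sample guarantee for the true ranking loss.

\begin{cor}
\label{cor:batch}
Run Algorithm~\ref{alg:perc} on $n$ independent queries from a $(B,\nu)$-rankable distribution $P$, breaking ties at random. If $\hat w$ is uniform on $w_1,\dots,w_n$, then
\[
\E\,L_P(\hat w)\le\frac32\Big((B+1)\Gamma_m(\nu)+\frac{B^2}{n}\Big).
\]
\end{cor}

\section{The Price of Calibration}
\label{sec:calibration}

In this section the measure is NDCG. Fix a list length and a distribution of $R$, and put $F(s)=\E\,\phi(s,R)$. The surrogate $\phi$ is \emph{calibrated} if, for every such choice,
\[
F(s^{(n)})\to\inf F\qquad\text{implies}\qquad\E\,L(s^{(n)},R)\to\min_\pi\E\,L(\pi,R).
\]
The optimal rankings are those that sort $\eta=\E\,g(R)$. The surrogate is \emph{permutation invariant} if $\phi(\sigma s,\sigma R)=\phi(s,R)$ for every reordering $\sigma$ of the documents. Let $\mathcal C$ be the class of convex surrogates that have both properties. We assume no smoothness and no particular functional form.

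The next lemma shows that, in a simple model, all members of $\mathcal C$ behave like least squares regression on $g(R)$. A feature that correlates negatively with $g(R)$ cannot get positive weight, however much it would improve the ranking.

\begin{lem}
\label{lem:rigid}
Split the documents into fixed sets $A$ and $S$, where $A$ may be empty. Let $P$ be finitely supported on queries with the following properties.
\begin{enumerate}
\item[(a)] $R$ is binary, constant on $A$ and non-constant on $S$.
\item[(b)] $X=[\,Y\ \ z\,]$, where $Y$ is a fixed matrix with column space $H=\mathrm{span}\{\one_A,\one_S\}$ and $z$ is one column.
\item[(c)] $\E[z\mid R]$ is orthogonal to $H$, and $\E\ip{g(R)}{z}<0$.
\end{enumerate}
Then for every $\phi\in\mathcal C$ and all sufficiently small $\lambda$, the last coordinate of $w_\lambda$ is at most $0$.
\end{lem}

As a result, calibrated surrogates can fail almost completely on data that a linear function ranks almost perfectly.

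\begin{thm}
\label{thm:failure}
For every large even $m$, there is a $(1,O(1/\ln^2m))$-rankable distribution with $d=2$ on which the following holds for all sufficiently small $\lambda$ (depending on the surrogate). Every $\phi\in\mathcal C$ yields expected NDCG $O(1/\ln m)$, while $\phi^\star$ yields expected NDCG $1-O\big((\ln\ln m/\ln m)^2\big)$.
\end{thm}

To find the best ratio in $\mathcal C$, we need a calibrated surrogate that vanishes on data separated with a margin. For binary $R$ with $r$ relevant documents, let $M_r$ be the set of vectors with entries in $[0,1]$ and sum $r$. Define
\begin{equation}
\label{eq:phical}
\phi^{\mathrm{cal}}(s,R)=\frac1{Z_r}\max_{\mu\in M_r}\Big\{\ip{s}{\mu-R}+\frac12\sum_i\mu_i(1-\mu_i)\Big\}.
\end{equation}
For fixed $r$ this is a Fenchel--Young loss \cite{blondel}, and for $r=1$ it is the sparsemax loss \cite{martins}. Here the polytope changes with the label. Calibration survives because projection onto each $M_r$ preserves the order of the coordinates.

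\begin{thm}
\label{thm:cal}
The surrogate $\phi^{\mathrm{cal}}$ belongs to $\mathcal C$. For $B\ge12$ and $m\ge3$,
\[
\frac{B}{216\,\Delta_{m-1}}\ \le\ \inf_{\phi\in\mathcal C}\AR(\phi)\ \le\ \AR(\phi^{\mathrm{cal}})\ \le\ \frac{4(B+1)}{\Delta_{m-1}} .
\]
\end{thm}

Since $1/\Delta_{m-1}\sim m\Lambda_m$, the best ratio in $\mathcal C$ is $\Theta(Bm\ln^2m)$. This is $\Theta(m)$ times the best ratio among all convex surrogates.

\subsection{Application to Existing Surrogates}
\label{sec:existing}

The lower bounds of Theorem~\ref{thm:main} apply to RankSVM \cite{herbrich}, ListNet \cite{cao} and the structured hinge loss of \cite{yue}, since each is convex in the scores.

The lower bounds of Theorems~\ref{thm:failure} and~\ref{thm:cal} apply to the least squares loss $\|s-g(R)\|^2$. They also apply to the other convex, permutation invariant members of the calibrated families in \cite{buffoni,ravikumar}.

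For binary relevance, the SLAM surrogate \cite{ct14} is $\sum_{i:R_i=1}v_i(1+s_1^--s_i)_+$. For $B\ge2$ and every choice of non-negative weights $v_i$, its ratio is $\Omega(Bm/\ln^pm)$. The calculation is in the appendix. Reweighting the relevant documents therefore cannot make SLAM close to optimal.

\section{Conclusion}

We determined the best AP and NDCG guarantees that convex surrogate minimization can give for linear ranking functions. One explicit surrogate attains them, and a perceptron attains the optimal ratio online. We also showed that insisting on NDCG calibration costs a factor proportional to the length of the list.

Three questions remain. First, our lower bounds concern surrogate minimization. How far can other efficient algorithms improve on the ratio $B\Lambda_m$ with a sample size independent of $m$? Second, how does the optimal ratio change if calibration is required only approximately? Third, our analysis is for the worst case, and we have not run experiments. Does the gap between $\phi^\star$ and calibrated surrogates appear on retrieval benchmarks?

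\appendix
\section{Appendix}

We use the elementary estimates $\Delta_i=\Theta(1/(i\ln^2(1+i)))$ and $Z_r=\Theta(r/\ln(1+r))$. We also use the following fact.

\medskip\noindent
$(*)$ \emph{If a query has one relevant document, and its score is at most that of some other document, then $L(s,R)\ge1/6$.}

\medskip\noindent
Indeed, that document misses first place with probability at least $1/2$. The loss is then at least $1/2$ for AP and at least $\Delta_1>1/3$ for NDCG.

\subsection{Proof of Lemma~\ref{lem:psi}}

For AP, (a) follows from the formula for $c_k$. For $n\ge1$, the ratio $\psi_i(n)/\psi_r(n)=(r+n)/(i+n)$ is at least $1$ and is non-increasing in $n$. Also $a_i=(r+1)/(i+1)\le r/i$. This gives (b) and (c).

For NDCG, extend $\Delta$ to real $x\ge1$ by
\[
\Delta_x=\int_0^1f(x+y)\,dy,\qquad f(x)=-D'(x)=\frac{\ln2}{(1+x)\ln^2(1+x)} .
\]
The function $f$ is positive, decreasing and log-convex, so $\Delta_x$ is too. We have $Z_r\psi_i(n)=\sum_{j=0}^{n-1}\Delta_{i+j}$ and $a_i=\Delta_i/\Delta_r$. Monotonicity gives (a), the first inequality of (b) and the first claim of (c). By log-convexity, $\Delta_{i+j}/\Delta_{r+j}$ is non-increasing in $j$. Thus $\Delta_{i+j}\le a_i\Delta_{r+j}$, and summing over $j$ completes (b). Finally, for $y\ge0$,
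\[
-\frac{d}{dx}\ln f(x+y)\le\frac{1+2/\ln(1+x)}{1+x}\le\frac2x,
\]
where the last step is the inequality $\ln(1+x)\ge2x/(2+x)$. So $x^2f(x+y)$ is non-decreasing in $x$. Integrating over $y$ gives $i^2\Delta_i\le r^2\Delta_r$. \qed

\subsection{Proof of Lemma~\ref{lem:sandwich}}

All the claims are preserved by averaging, so let $R$ be binary. Since the $c_k$ are positive and non-increasing, the inner sum in Eq.~\eqref{eq:phistar} is the maximum of $\sum_kc_k(1+s_{j_k}-s_i)_+$ over all orderings $j_1,j_2,\dots$ of the irrelevant documents. It is therefore convex. If there are $n$ irrelevant documents, the total weight is $r\psi_r(n)\le\sum_i\psi_i(n)\le1$. Each hinge is $2$-Lipschitz in $\ell_\infty$, so $\phi^\star$ is too.

If $\pi$ sorts $s$ and places $n_i$ irrelevant documents above a relevant one, then the first $n_i$ hinges of that document are at least $1$. They contribute at least $\psi_r(n_i)$, so $U\le\phi^\star$.

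Now let $n_i$ be the counts that define $\Lm$. Exactly the first $n_i$ hinges of the $i$th relevant document are positive, and each is at most $B+1$. By Lemma~\ref{lem:psi}(b),
\[
\phi^\star\le(B+1)\sum_i\psi_r(n_i)\le(B+1)\Lm.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Differentiation shows that $\omega$ is continuous, concave and non-decreasing, and hence so is $\Gamma_m$. By Eq.~\eqref{eq:layers} and Jensen's inequality, it suffices to treat binary $R$. Lemma~\ref{lem:psi}(b) gives $U\le L\le1$, and shows that $L=0$ if $U=0$. So assume $U>0$, which implies $r<m$.

The sequence $\psi_r(n_i)$ is non-decreasing in $i$. For any non-increasing sequence $b_i$, Chebyshev's sum inequality gives
\begin{equation}
\label{eq:cheb}
\sum_{i=1}^rb_i\psi_r(n_i)\le\Big(\frac1r\sum_{i=1}^rb_i\Big)U .
\end{equation}
Taking $b_i=a_i$ yields $L\le\kappa_rU\le\Lambda_mU$.

For the second bound, split $L=\sum_i\psi_i(n_i)$ at $i_0=Ur$. We use Eq.~\eqref{eq:cheb} with $b_i=\min\{r/i,1/U\}$. The average of this sequence is at most $\int_0^1\min\{1/y,1/U\}\,dy=\ln(e/U)$.

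For AP, each term is at most $1/r$, so the terms with $i\le i_0$ sum to at most $U$. For $i>i_0$ we have $a_i\le r/i=b_i$. Hence $L\le U+U\ln(e/U)=\omega(U)$.

For NDCG, suppose first that $U\le r^{-1/2}$. Then $\ln(1+r)\le2\ln(e^2/U)$, so $L\le\kappa_rU=O(\omega(U))$. Otherwise $i_0>\sqrt r$, and so $\ln(1+i_0)\ge\frac12\ln(1+r)$. The terms with $i\le i_0$ then sum to at most $Z_{\lfloor i_0\rfloor}/Z_r=O(i_0/r)=O(U)$. For $i>i_0$ we have $a_i=\Delta_i/\Delta_r=O(r/i)=O(b_i)$. Hence $L=O(U\ln(e/U))=O(\omega(U))$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $u$ witness that $P$ is $(B,\nu)$-rankable. The entries of $Xu$ differ by at most $\rho\|u\|\le B$. By the optimality of $w_\lambda$ and Lemma~\ref{lem:sandwich},
\[
\E\,\phi^\star(Xw_\lambda,R)\le\E\,\phi^\star(Xu,R)+\frac\lambda2\|u\|^2\le(B+1)\nu+\frac\lambda2\|u\|^2 .
\]
Lemmas~\ref{lem:sandwich} and~\ref{lem:compare}, with Jensen's inequality, give $L_P(w_\lambda)\le\Gamma_m(\E\,\phi^\star(Xw_\lambda,R))$. Now let $\lambda\downarrow0$. \qed

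\subsection{Proof of Theorem~\ref{thm:main}}

The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, we place the useful information in a feature whose conditional mean is zero. Every convex surrogate ignores such a feature.

\textbf{Construction.} Fix $1\le r<m$ and $0<\tau\le1/7$. Lists consist of documents $0,1,\dots,r$, with standard basis vectors $e_0,\dots,e_r$. Set
\[
b=B-\tfrac12,\qquad h=B-1,\qquad\varepsilon=\frac1{2h},\qquad\alpha=\frac{1+\varepsilon}b=\frac1{B-1}.
\]
There are two types of query.
\begin{itemize}
\item Type 1 has probability $\tau$. All documents except $0$ are relevant. Draw $N\in\{\lfloor\alpha r\rfloor,\lceil\alpha r\rceil\}$ with mean $\alpha r$, and then a uniform subset $J\subseteq\{1,\dots,r\}$ of size $N$. The first column of $X$ is $(1+\varepsilon)R-b\one_J$. The second is $h\varepsilon e_0$.
\item Type 2 has probability $1-\tau$. Only document $0$ is relevant. The first column is $0$ and the second is $he_0$.
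\end{itemize}

\textbf{The competitor.} Take $u=(1,1/h)$. In type 1, two relevant documents are within distance $b$. Document $0$ is within distance $\max\{1+\varepsilon,b-1-\varepsilon\}+\frac12\le b$ of the others. In type 2, distances are at most $h\le b$. Since $b\le h^2$, we get $\rho\|u\|\le b(1+1/(2h^2))\le B$.

Type 2 has margin loss zero. In type 1, document $0$ scores $\varepsilon$ and the relevant documents outside $J$ score $1+\varepsilon$. The margin loss is therefore $\sum_{i>r-N}\psi_i(1)$. Every index in this sum exceeds $(1-\alpha)r$. By Lemma~\ref{lem:psi}(c),
\begin{equation}
\label{eq:comp}
\E\,\Lm(Xu,R)\le\frac{\tau\alpha r\psi_r(1)}{(1-\alpha)^2}\le\frac{\tau r\psi_r(1)}{1/\alpha-2}=\frac{\tau r\psi_r(1)}{B-3}.
\end{equation}

\textbf{The learner.} Given the type, $R$ and the second column are fixed, and the first column has mean zero. By Jensen's inequality, setting the first weight to zero does not increase $\E\,\phi(Xw,R)$. If that weight was nonzero, this strictly decreases the regularizer. So $w_\lambda=(0,y)$ for some real $y$.

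If $y>0$, document $0$ is ranked first in every query of type 1, and $L_P(w_\lambda)\ge\tau\sum_i\psi_i(1)$. If $y\le0$, then $(*)$ applied to type 2 gives $L_P(w_\lambda)\ge(1-\tau)/6\ge\tau$. Since $\sum_i\psi_i(1)\le1$, in both cases
\begin{equation}
\label{eq:learner}
L_P(w_\lambda)\ge\tau\sum_{i=1}^r\psi_i(1)=\kappa_r\,\tau r\psi_r(1).
\end{equation}

\textbf{Part (i).} Choose $r$ with $\kappa_r=\Lambda_m$, and compare Eq.~\eqref{eq:learner} with Eq.~\eqref{eq:comp}.

\textbf{Part (ii).} We have $r\psi_r(1)\ge1/(3r^2)$. For AP the left side is $1/(r+1)$. For NDCG it is at least $\Delta_r\ge\Delta_1/r^2$, by Lemma~\ref{lem:psi}(c). Let $x=B\nu\le1$, and choose
\[
r=\min\{m-1,\lfloor x^{-1/2}\rfloor\},\qquad\tau=\frac{x}{21\,r\psi_r(1)}\le\frac17 .
\]
By Eq.~\eqref{eq:comp}, the margin loss of $u$ is at most $x/(21(B-3))\le\nu$. By Eq.~\eqref{eq:learner}, the learner's loss is at least $\kappa_rx/21$. Since $r+1\ge\min\{m,\max\{2,x^{-1/2}\}\}$, we have $\kappa_r=\Omega(\ln^p\min\{m,e^2/x\})$. \qed

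\medskip
\textbf{The three remarks.} For vector scores, regularized by the squared Frobenius norm of $W$, use $b=B/2$, $h=\varepsilon=1$ and $\alpha=4/B$. Then $\rho\|u\|\le\sqrt2\,b\le B$, and Eq.~\eqref{eq:comp} holds with denominator $1/\alpha-2=B/4-2$. Jensen's inequality forces the first row of $W$ to vanish, so $XW$ is the same for both types. If the rule ranks document $0$ first with probability $\zeta$, its loss is at least
\[
\tau\zeta\sum_i\psi_i(1)+(1-\tau)(1-\zeta)/3.
\]
So Eq.~\eqref{eq:learner} still holds.

For $D(i)=i^{-\beta}$, the proof of Lemma~\ref{lem:psi} applies with $f(x)=\beta x^{-1-\beta}$. The proof of part (i) is unchanged, except that the constant in $(*)$, and hence the admissible $\tau$, depends on $\beta$.

For a cut-off at $k$, meaning that $D(i)=0$ for $i>k$, take $r=2k$. Every index $i>r-N$ exceeds $2r/3>k$, so $u$ has margin loss zero. The learner's loss is positive for every $y$.

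\subsection{Proof of Theorem~\ref{thm:perc}}

We follow the outline of Novikoff's argument \cite{novikoff}. Let $V=\sum_tL_t$ and $\ell_t=\Lm(X_tu,R_t)$. Consider a round with $L_t>0$, so that $U_t>0$. The vector $z_t$ is a convex combination of differences $X_{t,i}-X_{t,j}$ with $j$ ranked above $i$. Hence $\ip{w_t}{z_t}\le0$ and $\|z_t\|\le\rho$. It follows that
\[
\|w_{T+1}\|^2\le\rho^2\sum_tL_t^2\le\rho^2V.
\]

Call a pair $(i,j)$ \emph{bad} if $\ip{u}{X_{t,i}-X_{t,j}}<1$. Suppose that $R_t$ is binary, and that a relevant document forms bad pairs with $n$ irrelevant documents. The nonzero weights of those pairs are terms $c_k$ with distinct indices, so they sum to at most $c_1+\dots+c_n=\psi_r(n)$. By Lemma~\ref{lem:psi}(b), the total weight of bad pairs is at most $\ell_t$. Averaging gives the same bound for graded $R_t$. Every pair has $\ip{u}{X_{t,i}-X_{t,j}}\ge-B$, and so
\[
\ip{u}{z_t}\ge1-(B+1)\min\{1,\ell_t/U_t\}.
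\]
By Lemma~\ref{lem:compare},
\[
L_t\min\{1,\ell_t/U_t\}\le\Gamma_m(U_t)\min\{1,\ell_t/U_t\}\le\Gamma_m(\ell_t).
\]
The last step uses monotonicity if $\ell_t\ge U_t$. Otherwise it uses concavity and $\Gamma_m(0)=0$. Summing over rounds gives
\[
V-Q\le\ip{u}{w_{T+1}}\le B\sqrt V .
\]
This forces $\sqrt V\le B+\sqrt Q$. Substituting on the right proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:batch}}

The vector $w_t$ is independent of the $t$th query, so $\E\,L_P(\hat w)=\frac1n\E\sum_tL_t$. Apply Theorem~\ref{thm:perc}, the inequality $B\sqrt Q\le(B^2+Q)/2$, and the bound $\E\,Q\le(B+1)n\Gamma_m(\nu)$ from Jensen's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

We express the derivative of the training objective along $z$ through an auxiliary distribution of labels. Calibration for that distribution then determines its sign. Let $\Pi$ be the orthogonal projection onto $H^\perp$, and let $P(R)$ be the probability of the label $R$.

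\textbf{Step 1: symmetric subgradients.} Let $(v_\lambda,0)$ minimize the regularized objective among vectors with last coordinate $0$. Put $s_\lambda=Yv_\lambda\in H$. By optimality, there are subgradients $\xi_R\in\partial\phi(s_\lambda,R)$ with
\begin{equation}
\label{eq:foc}
Y^\top\sum_RP(R)\,\xi_R=-\lambda v_\lambda .
\end{equation}
Average $\xi_R$ over the permutations that preserve $A$, $S$ and $R$. These fix $s_\lambda$, so the average is still a subgradient, and Eq.~\eqref{eq:foc} still holds. Now $\xi_R$ is constant on $A$, on the relevant part of $S$, and on the irrelevant part of $S$. Therefore
\[
\xi_R=h_R+\delta_R\,\Pi g(R)\qquad\text{for some }h_R\in H,\ \delta_R\in\reals .
\]
Put
\[
\beta_R=P(R)\ip{g(R)}{\E[z\mid R]},\qquad\chi_\lambda=\sum_R\delta_R\beta_R .
\]
The numbers $\beta_R$ do not depend on $\lambda$, and $\sum_R\beta_R<0$. By (c), $\E\ip{\xi_R}{z}=\chi_\lambda$. So $(0,\chi_\lambda)$ is a subgradient of the full regularized objective at $(v_\lambda,0)$. If $\chi_\lambda>0$, every vector with positive last coordinate has a larger objective than $(v_\lambda,0)$. It thus suffices to prove that $\chi_\lambda>0$ for small $\lambda$.

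\textbf{Step 2: an auxiliary distribution.} Fix distinct $x,y\in S$. If $\sigma$ is a uniform permutation of $S$, then $\E\,\Pi(\sigma R)=0$, and by symmetry
\[
\E\big[\big((\sigma R)_x-(\sigma R)_y\big)\,\sigma R\big]=\zeta_R(e_x-e_y),\qquad\zeta_R=\Pr\big[(\sigma R)_x=1,\ (\sigma R)_y=0\big]>0 .
\]
Fix $\varepsilon>0$ so small that all the numbers $t_R=\varepsilon\beta_RZ(R)/(P(R)\zeta_R)$ lie in $[-1,1]$. Draw $R$ from $P$. Then draw $\sigma$ with density $1+t_R((\sigma R)_x-(\sigma R)_y)$ relative to the uniform law, and let $R'=\sigma R$. The law of $R'$ does not depend on $\lambda$, and
\begin{equation}
\label{eq:tilt}
P(R)\,\E[\Pi g(R')\mid R]=\varepsilon\beta_R(e_x-e_y).
\end{equation}
Let $F(s)=\E\,\phi(s,R')$ and $\eta=\E\,g(R')$. By Eq.~\eqref{eq:tilt}, $\eta_x-\eta_y=2\varepsilon\sum_R\beta_R<0$. By permutation invariance, $\sigma\xi_R=h_R+\delta_R\Pi g(\sigma R)$ is a subgradient of $\phi(\cdot,\sigma R)$ at $s_\lambda$. Taking expectations, we find
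\begin{equation}
\label{eq:subF}
\bar h+\varepsilon\chi_\lambda(e_x-e_y)\in\partial F(s_\lambda),
\end{equation}
where $\bar h=\sum_RP(R)h_R\in H$. By Eq.~\eqref{eq:foc}, $Y^\top\bar h=-\lambda v_\lambda$.

\textbf{Step 3: calibration.} Any $s$ with $s_x\ge s_y$ ranks $x$ above $y$ with probability at least $1/2$. Since $\eta_x<\eta_y$, its excess NDCG loss is bounded away from zero. By calibration, there are $\gamma>0$ and $s^\circ$ such that $F(s^\circ)\le F(s)-\gamma$ whenever $s_x\ge s_y$. In particular, $s^\circ_x<s^\circ_y$ and $F(s^\circ)\le F(s_\lambda)-\gamma$.

Write the projection of $s^\circ$ onto $H$ as $Yv^\circ$. The subgradient inequality for Eq.~\eqref{eq:subF} gives
\begin{align*}
-\gamma\ \ge\ F(s^\circ)-F(s_\lambda)
&\ge\lambda\ip{v_\lambda}{v_\lambda-v^\circ}+\varepsilon\chi_\lambda(s^\circ_x-s^\circ_y)\\
&\ge-\frac\lambda4\|v^\circ\|^2+\varepsilon\chi_\lambda(s^\circ_x-s^\circ_y).
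\end{align*}
Neither $\gamma$ nor $v^\circ$ depends on $\lambda$. Once $\lambda\|v^\circ\|^2<4\gamma$, we must have $\chi_\lambda>0$. \qed

\subsection{Proof of Theorem~\ref{thm:failure}}

Let $r=m/2$ and $\tau=2Z_r/r$. Then $\tau=O(1/\ln m)$, so $\tau<1$ for large $m$. Take $A$ empty, let $S$ contain all $m$ documents, and let $Y=\one$.
\begin{itemize}
\item With probability $\tau$, the first $r$ documents are relevant and $z=\frac12\one-R$.
\item With probability $1-\tau$, only the first document is relevant and $z=R-\frac1m\one$.
\end{itemize}
In both cases $z$ is orthogonal to $\one$. Moreover,
\[
\E\ip{g(R)}{z}=-\frac{\tau r}{2Z_r}+(1-\tau)\Big(1-\frac1m\Big)<0 .
\]
By Lemma~\ref{lem:rigid}, every $\phi\in\mathcal C$ gives $z$ a non-positive weight for small $\lambda$. In the second type of query, the relevant document is then either last or tied with all the others. So the expected NDCG is at most $\tau+Z_m/m=O(1/\ln m)$.

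The competitor $u=(0,1)$ has $\rho\|u\|=1$, and its margin loss on the second type is zero. Its margin loss on the first type is
\[
\frac1{Z_r}\sum_{i=1}^r\sum_{k=i}^{i+r-1}\Delta_k\le\frac1{Z_r}\sum_{k<m}k\Delta_k=\frac{O(m/\ln^2m)}{Z_r}=O(1/\ln m).
\]
Its expected margin loss is thus $O(1/\ln^2m)$. The claim about $\phi^\star$ follows from Theorem~\ref{thm:upper} with $B=1$. \qed

\subsection{Proof of Theorem~\ref{thm:cal}}

\textbf{Lower bound.} Let $S=\{x,y\}$, let $A$ contain the other $m-2$ documents, and let $Y=[\,2\one_A\ \ \one_S\,]$. We describe a vector by its values on $(A,x,y)$. Put $b=B/2\ge6$, $Z=Z_{m-1}$ and $\tau=1/(6Z)$.
\begin{itemize}
\item With probability $1-\tau$, let $R=(1,1,0)$. Given this, let $z=(0,2-b,1)$ with probability $3/b$, and $z=(0,2,1)$ otherwise.
\item With probability $\tau$, let $R=(0,1,0)$ and $z=(0,3,-3)$.
\end{itemize}
The conditional means of $z$ are $(0,-1,1)$ and $(0,3,-3)$, and both are orthogonal to $H$. Also $\E\ip{g(R)}{z}=-(1-\tau)/Z+3\tau<0$. By Lemma~\ref{lem:rigid}, for small $\lambda$ the learner has $s_x\le s_y$ on the second type. By $(*)$, its loss is at least $\tau/6=1/(36Z)$.

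Take $u=(1,0,1)$. Documents of the same query are within distance $b$, so $\rho\|u\|\le\sqrt2\,b\le B$. On the second type, $u$ gives scores $(2,3,-3)$. On the first type, it gives $(2,2,1)$ or $(2,2-b,1)$. Only the last of these has positive margin loss, and that loss is $\Delta_{m-1}/Z$. So the distribution is $(B,\nu)$-rankable with $\nu=6\Delta_{m-1}/(BZ)$. Dividing gives $\AR(\phi)\ge B/(216\Delta_{m-1})$.

\textbf{Calibration of $\phi^{\mathrm{cal}}$.} This surrogate is convex and permutation invariant. It is non-negative because $\mu=R$ is feasible in Eq.~\eqref{eq:phical}. Since $\sum_i\mu_i=r$ on $M_r$, the unique maximizer there is the Euclidean projection $\mu^r(s)$ of $s$ onto $M_r$. The gradient is therefore $(\mu^r(s)-R)/Z_r$, which is Lipschitz in $s$. The projection subtracts a common constant from all coordinates and clips them to $[0,1]$. Hence $s_x\le s_y$ implies $\mu^r_x(s)\le\mu^r_y(s)$.

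For graded $R$ we have $\sum_k\theta_kR^k/Z(R^k)=g(R)$. So for any distribution of labels,
\[
\nabla F(s)=\bar\mu(s)-\eta,
\]
where $\bar\mu$ is a non-negative combination of the maps $\mu^r$. Since $F$ is bounded below and has a Lipschitz gradient, $\nabla F$ tends to $0$ along every minimizing sequence. If $\eta_x>\eta_y$, then eventually $\bar\mu_x>\bar\mu_y$, which forces $s_x>s_y$. So the rankings are eventually optimal.

\textbf{Ratio of $\phi^{\mathrm{cal}}$.} Let $R$ be binary and let $\pi$ sort $s$. Let $I$ be the set of the first $r$ documents in $\pi$, and let $N$ of them be irrelevant. Each of these costs at most $1/Z_r$, so $L(\pi,R)\le N/Z_r$. The vector $\mu=(R+\one_I)/2$ has $\ip{s}{\mu-R}\ge0$, and $2N$ of its entries equal $1/2$. Hence
\begin{equation}
\label{eq:callow}
\phi^{\mathrm{cal}}(s,R)\ge\frac{N}{4Z_r}\ge\frac14L(\pi,R).
\end{equation}
Next, suppose that the entries of $s$ differ by at most $B$. For $\mu\in M_r$,
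\[
\frac12\sum_i\mu_i(1-\mu_i)\le\frac12\|\mu-R\|_1=\ip{-R}{\mu-R}.
\]
Thus $Z_r\phi^{\mathrm{cal}}(s,R)\le\max_{\mu\in M_r}\ip{s-R}{\mu-R}$. This maximum is attained at a $0/1$ vector. It therefore equals a sum of terms $1+s_j-s_i$ over a matching of some relevant documents $i$ to irrelevant documents $j$. Each term is at most $B+1$. Each positive term belongs to a different relevant document that violates the margin, and such a document contributes at least $\psi_r(1)\ge\Delta_{m-1}/Z_r$ to $\Lm$. Hence
\begin{equation}
\label{eq:calup}
\phi^{\mathrm{cal}}(s,R)\le\frac{B+1}{\Delta_{m-1}}\,\Lm(s,R).
\end{equation}
Both Eq.~\eqref{eq:callow} and Eq.~\eqref{eq:calup} extend to graded $R$ by averaging. Comparing $w_\lambda$ with $u$, as in the proof of Theorem~\ref{thm:upper}, gives $\AR(\phi^{\mathrm{cal}})\le4(B+1)/\Delta_{m-1}$. \qed

\subsection{Calculations for Section~\ref{sec:existing}}

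Let $r=\lfloor m/2\rfloor$. Fix $R$ with $r$ relevant and $r$ irrelevant documents, and fix an irrelevant document $j$. There is one feature. It equals $R$ with probability $1-1/B$, and $R+Be_j$ otherwise. The competitor $u=1$ has $\rho\|u\|=B$, and its margin loss is
\[
\frac1B\sum_i\psi_i(1)=O\Big(\frac{\ln m}{Bm}\Big).
\]
For $w\ge0$, the SLAM risk is $\sum_{i:R_i=1}v_i$ times
\[
\Big(1-\frac1B\Big)(1-w)_++\frac1B\big(1+(B-1)w\big).
\]
This expression is at least $1$, which is its value at $w=0$. So $w_\lambda\le0$. When the feature equals $R$, the ranking is then uniformly random or fully reversed, and $\E\sum_in_i\ge r^2/2$. By Lemma~\ref{lem:psi}(a), $\psi_r(n)\ge(n/r)\psi_r(r)$ for $n\le r$. Since $L\ge U$ and $B\ge2$, the learner's loss is at least $r\psi_r(r)/4$. This is $1/8$ for AP and $\Omega(1/\ln m)$ for NDCG. Dividing by the margin loss gives a ratio of $\Omega(Bm/\ln^pm)$.

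\end{document}
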